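# Serializing Hope Updates: One Spare Atom Is Necessary, and with a Private Step Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic logic of knowledge and hope, a single update can repair several byzantine agents at once. We ask whether it can always be replaced by a sequence of updates, each changing only one correctness status or one atom. For two or more agents and an infinite supply of atoms, we determine the auxiliary memory this requires. Without such memory, the answer is negative: for every $k$ below the number of agents, some public repair of $k+1$ agents is not equivalent to any sequence of updates whose events each change at most $k$ statuses or atoms. This holds even if the steps are private, deliberately fail agents, and borrow atoms that they later restore. On the other hand, every hope update model with factual change can be serialized using one spare atom and one private step. For action models with preconditions and postconditions, two spare atoms suffice in multi-agent $\mathsf{S5}$.

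## 1 Introduction and Overview

**State of the art.** Van Ditmarsch, Fruzsa, Kuznets, and Schmid [5] model fault-detection, isolation, and recovery (FDIR) by adding updates to the logic of knowledge and hope [4]. Their public update $[\varphi_1,\dots,\varphi_n]$ resets the correctness of all agents simultaneously, and the single-agent update $[\varphi]_i$ is an abbreviation. Their composition axiom merges any sequence of updates into one. We study the converse. If an FDIR unit can change only one agent at a time, can it still realize every specification?

Two earlier results bear on this question. For Boolean assignments no auxiliary memory is needed: Burckel, Gioan, and Thomé [2] compute every map on $\{0,1\}^m$ in place by $4m-3$ single-bit assignments (see also [7]). For epistemic assignments, van Ditmarsch and Kooi [6, Def. 18 and Prop. 19] turn every action model into a sequence of single assignments. They use a fresh atom for each event and for each atom that the event assigns. To our knowledge, it has not been determined whether fresh atoms are necessary, or whether a constant number suffices.

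**Our contribution.** We begin with an example. Write $c_i$ for "agent $i$ is correct", and consider two agents, each of whom is repaired if the other believes it to be faulty. This is the belief-based correction of [5], applied in both directions. With $\beta_i:=K_i\neg(c_1\wedge c_2)$, it is the simultaneous assignment
$$c_1:=c_1\vee\beta_2,\qquad c_2:=c_2\vee\beta_1 .$$

Take two worlds that only agent 2 can distinguish. Let agent 1 be faulty in both, and agent 2 in exactly one. The simultaneous update repairs both agents everywhere. Repairing agent 1 first, however, falsifies $\beta_1$ and leaves agent 2 faulty. The mirror image of this model defeats the other order. Thus one repair can destroy the evidence needed for another.

Nevertheless, the following sequence works on all models:
$$c_1:=c_1\wedge\neg(\beta_1\wedge\beta_2);\qquad c_2:=c_2\vee\beta_1;\qquad c_1:=c_1\vee\beta_2 .$$
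The first step changes neither $\beta_1$ nor $\beta_2$. The second makes $c_1\wedge c_2$ true only where $\beta_2$ is already false, so it preserves $\beta_2$. The third therefore produces the intended value of $c_1$.

We show that such tricks are not always available, and find what must be added. Throughout, there are $n\ge2$ agents and infinitely many atoms. The *width* of an update is the largest number of statuses and atoms written by one event.

- Without spare atoms, width gives a strict hierarchy. For $1\le k<n$, some public repair of $k+1$ agents has no implementation of width $k$, even by private updates with factual change (Theorem 8).
- If at most $f\ge1$ agents may be faulty at any stage and facts cannot be changed, some repair respecting this bound still requires width $n$ (Theorem 9).
- Every update writing $m\ge1$ statuses and atoms has an implementation of width one and length $8m-4$ with a single spare atom. Only its first step is private (Theorem 12).

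Several ideas have precedents. The pigeonhole argument of Sect. 3 is similar in spirit to Salo's use of periodic points to restrict products of idempotent cellular automata [10]. Borrowing memory that must be restored is the theme of catalytic computation [1]. Encoding many atoms by one atom and the shape of a frame is familiar from complexity theory for modal logics [8]; here the encoding must be created, used, and discarded by updates of an arbitrary model. Herlihy's hierarchy of multi-register assignments [9] has a different cause, namely asynchrony.

**Paper organization.** Section 2 recalls the logic and defines serialization. Section 3 gives a short lower bound for public steps, and Sect. 4 a lower bound for private steps. Section 5 proves the matching upper bound. Section 6 concludes.

## 2 Hope Updates and Their Serialization

Let $\mathcal A=\{1,\dots,n\}$ with $n\ge2$, and let $\mathsf{Prop}$ be countably infinite.

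**Syntax.** Put $c_i:=\neg H_i\bot$. The *registers* are the atoms and the *statuses* $c_1,\dots,c_n$. By [5], dynamic modalities can be eliminated, and $H_i\psi$ is equivalent to $c_i\to K_i(c_i\to\psi)$. We may therefore assume that formulas are built from registers, $\top$, and $\bot$ by Boolean connectives and the modalities $K_i$. The dual of $K_i$ is $\widehat K_i$. A *$V$-formula* uses only registers from $V$.

**Structures.** In a model of the class $\mathcal{KH}$ of [5], the hope relation of agent $i$ is the restriction of the equivalence relation $\mathcal K_i$ to the worlds where $c_i$ holds. Any set of worlds can serve as the truth set of $c_i$. A model is thus a set $W$ with equivalence relations $\mathcal K_i$ and an arbitrary valuation of the registers.

A *class* is an equivalence class of some $\mathcal K_i$, and a *cell* is an equivalence class of $\bigcap_i\mathcal K_i$. For finite $V$, the *vector* of a world is its valuation in $\{0,1\}^V$. We write $\chi_v$ for the conjunction of literals describing a vector $v$. A model is *$S$-uniform* if every class realizes exactly the vectors in $S$.

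**Semantics.** An *update* is a hope update model with factual change [5]. It consists of a finite non-empty set $E$ of events, equivalence relations $\mathcal K_i^U$ on $E$, and a formula $\mathit{post}(e)(\rho)$ for each event $e$ and register $\rho$. In the notation of [5], $\mathit{post}(e)(c_i)=\vartheta_i(e)$ and $\mathit{post}(e)(p)=\sigma(e)(p)$. Event $e$ *writes* $\rho$ if $\mathit{post}(e)(\rho)\neq\rho$, and each event writes finitely many registers. There are no preconditions.

The model $M\otimes U$ has domain $W\times E$ and componentwise relations. Register $\rho$ holds at $(w,e)$ iff $M,w\models\mathit{post}(e)(\rho)$. As usual, $M,w\models[U,e]\psi$ iff $M\otimes U,(w,e)\models\psi$.

An update with one event is *public*, and we then identify $W\times E$ with $W$. Other updates are *private*. We present public updates as assignments, so that $c_i:=\varphi$ is the update $[\varphi]_i$. A *repair* is a public update all of whose assignments have the form $c_i:=c_i\vee\varphi_i$.

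**Definition 1 (Implementation).** A *program* is a finite sequence $\Pi=(U_1,e_1),\dots,(U_\ell,e_\ell)$ of pointed updates. Its *width* is the largest number of registers written by any event of any $U_t$. It *implements* $(U,e)$ if
$$[U_1,e_1]\cdots[U_\ell,e_\ell]\psi\leftrightarrow[U,e]\psi$$
is valid for every $\psi$. It does so *with spare atoms* $R$ if no atom of $R$ occurs in $U$ and the equivalence is valid for every $\psi$ without atoms from $R$. A *serialization* is an implementation of width at most one.

A program without spare atoms may still write any register, provided that its final value is right. We say that $\Pi$ is *over* $V$ if it writes only registers in $V$ and assigns only $V$-formulas to them. Every program is over some finite $V$ containing all statuses.

**Lemma 2.** *Two worlds with the same vector satisfy the same $V$-formulas if* (a) *they lie in the same cell, or* (b) *they lie in $S$-uniform models for the same $S$.*

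*Proof.* Use induction on formulas. For $K_i\psi$, the two worlds have the same $\mathcal K_i$-class in case (a), and their classes realize the same vectors in case (b). ∎

## 3 Public Serialization

Fix a group $G\subseteq\mathcal A$ with $|G|\ge2$, and let $Q=\{0,1\}^G$ be the set of its status vectors. The *reset* of $G$ repairs the whole group whenever agent 1 can exclude none of these vectors:
$$c_j:=c_j\vee\bigwedge_{q\in Q}\widehat K_1\chi_q\qquad(j\in G).$$

**Proposition 3.** *Every program of public updates that implements the reset of $G$ has width at least $|G|$.*

*Proof.* Let the program $\Pi$ have length $\ell$ and be over a finite $V$ containing all statuses. Write $\{0,1\}^V=Q\times Z$. For every non-empty $S\subseteq Q\times Z$, there is an $S$-uniform model with universal relations.

By Lemma 2(b), each step of $\Pi$ acts on an $S$-uniform model by applying to all vectors a function that depends only on $S$. Hence after $t$ steps the model is $\Pi_t(S)$-uniform for some set $\Pi_t(S)$. This set determines $\Pi_{t+1}(S)$, and $|\Pi_{t+1}(S)|\le|\Pi_t(S)|$. The formulas $\widehat K_1\chi_v$ detect which vectors occur, so $\Pi_\ell(S)$ is the set produced by the reset.

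If $s<|Q|$, the reset fixes every set of size $s$. Each $\Pi_t$ is therefore injective and size-preserving on these sets, and so permutes them.

Now take $S_0=Q\times\{z\}$, for which $\Pi_\ell(S_0)$ is a singleton. Let $t$ be least such that $s:=|\Pi_t(S_0)|<|Q|$. Then $\Pi_t(S_0)=\Pi_t(S)$ for some $S$ of size $s$. It follows that $\Pi_\ell(S_0)=\Pi_\ell(S)=S$, so $s=1$.

Step $t$ thus sends $2^{|G|}$ distinct vectors to one. These vectors agree on all registers that the step does not write, so it writes at least $|G|$ registers. ∎

## 4 Private Serialization

Private steps enlarge the model, and the new worlds might serve as memory. The counting argument above then no longer applies. Instead, we reason backwards from a final model in which nothing can have been stored.

### 4.1 A Repair That Erases Its Evidence

**Definition 4.** Let $G\subseteq\mathcal A$, and let $Q\subseteq\{0,1\}^G$ contain the all-correct vector $\mathit{ok}$ and at least one other vector. Put $Q^-=Q\setminus\{\mathit{ok}\}$ and
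$$\nu:=K_1\neg\chi_{\mathit{ok}},\qquad \delta:=\widehat K_2\nu,\qquad \theta:=\nu\wedge\bigvee_{q\in Q^-}\bigl(\chi_q\wedge\widehat K_2K_1(\delta\to\neg\chi_q)\bigr).$$
The repair $F_Q$ consists of the assignments $c_j:=c_j\vee\theta$ for $j\in G$.

Let $V$ be a finite set of registers containing all statuses. Let $Z$ be a non-empty set of valuations of $V\setminus\{c_j\mid j\in G\}$, and put $\Omega=Q\times Z$.

We define a finite model $M$. It has rows $R_*$, $R_\circ$, and $R_q$ for $q\in Q^-$. It has columns $D_\circ$ and $D_q$ for $q\in Q$. Each position listed below contains one world for each indicated vector, and all other positions are empty.

| Position | Range | Vectors |
|---|---|---|
| $(R_*,D_q)$ | $q\in Q$ | $Q^-\times Z$ |
| $(R_\circ,D_q)$ | $q\in Q$ | $\Omega$ |
| $(R_q,D_q)$ | $q\in Q^-$ | $(Q\setminus\{q\})\times Z$ |
| $(R_q,D_\circ)$ | $q\in Q^-$ | $\Omega$ |

The classes of agent 1 are the rows, those of agent 2 are the columns, and all other agents have the universal relation. The cells are therefore the listed positions, and $M$ is connected. Each world $w$ also has a *name*, an atom $p_w\notin V$ true only at $w$.

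Let $x(w)$ and $y(w)$ be the vectors of $w$ before and after $F_Q$.

**Definition 5 (Thickness).** A map $z\colon W\to\Omega$ is *thick* if, for every class $C$ of $M$ and every $Y\subseteq\Omega$ with $|Y|<|Q|$, some cell $X\subseteq C$ satisfies $Y\subseteq z(X)$.

A thick map sends every class onto $\Omega$. Composing it with a permutation of $\Omega$ preserves thickness.

**Lemma 6.** *The map $y$ is thick, and $x$ is not.*

*Proof.* Row $R_*$ does not realize $\mathit{ok}$, so $x$ is not thick.

Every other row has a cell realizing all of $\Omega$. Hence $\nu$ holds exactly in $R_*$, and $\delta$ holds exactly in the columns $D_q$ with $q\in Q$. For $q\in Q^-$, it follows that $K_1(\delta\to\neg\chi_q)$ holds exactly in $R_q$. This row meets only the columns $D_q$ and $D_\circ$. So $\theta$ holds exactly at the worlds of $(R_*,D_q)$ with status vector $q$, for $q\in Q^-$.

After the repair, the cell $(R_*,D_q)$ realizes $(Q\setminus\{q\})\times Z$ for every $q\in Q$, and all other cells are unchanged. Any $Y$ with $|Y|<|Q|$ is contained in one of these sets. This verifies thickness for $R_*$. Every other class contains a cell realizing all of $\Omega$. ∎

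### 4.2 Lower Bound

Consider a program of length $\ell$ over $V$, and put $M_t=M\otimes U_1\otimes\dots\otimes U_t$. For a tuple $\bar e$ of events of $U_1,\dots,U_t$, let $z_{\bar e}(w)$ be the vector of $(w,\bar e)$ in $M_t$. A *block* of an event is a maximal subset of $\Omega$ whose members agree on all registers that the event does not write.

**Lemma 7.** *Suppose that all vectors of all $M_t$ lie in $\Omega$, and that all blocks have fewer than $|Q|$ elements. Let $1\le t\le\ell$. If $z_{\bar e}$ is thick for all tuples of length $t$, then it is thick for all tuples of length $t-1$.*

*Proof.* Fix a tuple $\bar e$ of length $t-1$ and an event $e$ of $U_t$.

We first show that $z_{\bar e}(C)=\Omega$ for every class $C$ of $M$. Let $v\in\Omega$, and let $Y$ be the block of $e$ containing $v$. By thickness, some cell $X\subseteq C$ satisfies $Y\subseteq z_{\bar ee}(X)$.

The set $X\times\{\bar e\}$ lies in one cell of $M_{t-1}$. By Lemma 2(a), there is a function $g_X$ with $z_{\bar ee}=g_X\circ z_{\bar e}$ on $X$. This function sends each vector into its own block, so it maps $Y\cap z_{\bar e}(X)$ onto $Y$. Since $Y$ is finite, we obtain $Y\subseteq z_{\bar e}(X)$. In particular, $v\in z_{\bar e}(C)$.

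This holds for every $\bar e$, and every class of $M_{t-1}$ contains a set of the form $C\times\{\bar e\}$. Thus $M_{t-1}$ is $\Omega$-uniform.

By Lemma 2(b), there is now a single function $g\colon\Omega\to\Omega$ with $z_{\bar ee}=g\circ z_{\bar e}$ on all of $W$. As $z_{\bar ee}$ is onto, $g$ is a permutation. Hence $z_{\bar e}=g^{-1}\circ z_{\bar ee}$ is thick. ∎

**Theorem 8 (Strict hierarchy).** *Let $|G|\ge2$ and $Q=\{0,1\}^G$. The repair $F_Q$ has width $|G|$, and no program of smaller width implements it.*

*Proof.* Suppose that $\Pi$ does. Replace each $U_t$ by the connected component of its designated event. This changes no truth value at designated worlds.

Choose a finite $V$ containing all statuses such that $\Pi$ is over $V$. Build $M$ with $Z$ as large as possible, so that $\Omega=\{0,1\}^V$. Every block has at most $2^{|G|-1}<|Q|$ elements.

The formula
$$\Lambda:=\bigwedge_{w\in W}\bigl(p_w\to\chi_{y(w)}\bigr)$$
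holds throughout $M\otimes F_Q$. So does every formula $K_{i_1}\cdots K_{i_j}\Lambda$. Since $\Pi$ implements $F_Q$, all these formulas hold at $(w_0,e_1,\dots,e_\ell)$ in $M_\ell$, for any $w_0\in W$.

The model $M_\ell$ is connected: its factors are connected, and reflexivity lets us move in one coordinate at a time. Hence $\Lambda$ holds throughout $M_\ell$. The names are never written, so $z_{\bar e}=y$ for every tuple $\bar e$ of length $\ell$.

By Lemma 6, these maps are thick. Applying Lemma 7 repeatedly shows that $x$ is thick, which contradicts Lemma 6. ∎

### 4.3 Applications

**Byzantine agents.** The preceding proof uses worlds in which the entire group is faulty. Fault-masking systems instead maintain the invariant $\mathit{Byz}_f$ that at most $f$ agents are faulty. Every repair preserves this invariant. The obstruction remains if the implementation must preserve it too.

**Theorem 9.** *Let $1\le f\le n$ and $G=\mathcal A$, and let $Q$ consist of the status vectors with at most $f$ faulty agents. Let $\Pi$ be a program that writes no atoms. Suppose that, on every model in which $\mathit{Byz}_f$ is valid, $\Pi$ implements $F_Q$ and keeps $\mathit{Byz}_f$ valid after each step. Then $\Pi$ has width $n$.*

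*Proof.* Passing to connected components of the updates preserves the hypotheses. Build $M$ with $Z$ a singleton. Then $\mathit{Byz}_f$ is valid in $M$, and all vectors of all $M_t$ lie in $\Omega$.

If the width is less than $n$, every event leaves some $c_j$ unwritten. Both values of $c_j$ occur in $\Omega$, so every block is a proper subset of $\Omega$ and has fewer than $|Q|$ elements. The remainder of the proof of Theorem 8 applies unchanged. ∎

For $f=1$, the repair changes at most one status in each world. Under the conditions of Theorem 9, it nevertheless requires an event that writes all $n$ statuses.

## 5 Factual Change with One Spare Atom

A spare atom $r$ serializes $F_Q$ immediately: execute $r:=\theta$, followed by the assignments $c_j:=c_j\vee r$. A general update may depend on arbitrarily many epistemic conditions. We use a private step to create copies of each world, and store different conditions in the value of $r$ at different copies.

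The Boolean part of the work is done by the following result.

**Theorem 10 ([2, Theorem 13]).** *For every $m\ge1$, there is a fixed sequence $i_1,\dots,i_{4m-3}$ of indices such that every map $\{0,1\}^m\to\{0,1\}^m$ is computed by successive assignments $x_{i_j}:=h_j(x_1,\dots,x_m)$, for suitable Boolean functions $h_j$.*

### 5.1 Storing Knowledge in One Atom

Fix a pointed update $(U,e_0)$ with event set $E$, and an atom $r$ not occurring in it. Let $\rho_1,\dots,\rho_m$ be the registers written by at least one event, where $m\ge1$. Consider the formulas $\mathit{post}(e)(\rho_j)$. Let $\Phi$ be the set of all their subformulas of the form $K_i\psi$. Let $P$ be the set of registers other than $\rho_1,\dots,\rho_m$ occurring in them.

A *datum* is an event of $U$ together with a truth assignment to $\Phi\cup P$. For a model $M$, the datum of $(w,e)$ consists of $e$ and the actual truth values at $w$. Each datum $d$ determines, independently of $M$, a map $g_d\colon\{0,1\}^m\to\{0,1\}^m$ from the old values of $\rho_1,\dots,\rho_m$ to their new values.

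**Positions.** The set of *slots* is the disjoint union $\Sigma=\{0,1,2\}\sqcup\Phi\sqcup E$. Put $N=|\Sigma|$ and $L=2N+3$, and identify $\Sigma$ with $\mathbb Z/N\mathbb Z$. The set of *positions* is
$$\Gamma=\{(s,t)\mid 0\le s\le L,\ 1\le t\le L,\ t\notin\{s,s+1\}\}.$$
Position $(s,t)$ lies in row $s$ and column $t$, and has slot $s+t\bmod N$.

Every row contains $N$ consecutive positions, and so does every column within rows $1,\dots,L-1$. Thus every row contains every slot, and every column contains every slot outside rows $0$ and $L$.

**Events.** Let $E'$ consist of the tuples $\varepsilon=(s,t,e,e')$ with $(s,t)\in\Gamma$ and $e,e'\in E$ such that:

- $e\,\mathcal K^U_1\,e'$, if the slot is $1$;
- $e\,\mathcal K^U_2\,e'$, if the slot is $2$;
- $e=e'$, otherwise.

Put $\kappa(\varepsilon)=e'$ if the slot is $1$, and $\kappa(\varepsilon)=e$ otherwise. Agent 1 relates tuples with the same $(s,e)$, and agent 2 relates tuples with the same $(t,e')$. Each agent $i\ge3$ relates tuples whose $\kappa$-images are $\mathcal K^U_i$-related. These equivalence relations have two properties.

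**(E1)** *The map $\kappa$ sends each class of agent $i$ onto a $\mathcal K_i^U$-class.* For agent 1, all images lie in the class of $e$, and the tuples at a position with slot $1$ supply that whole class. For agent 2, use $e'$ and slot $2$. For $i\ge3$, use surjectivity of $\kappa$.

**(E2)** *The class of $\varepsilon$ meets every position in its row for agent 1, every position in its column for agent 2, and every position for $i\ge3$.* Indeed, at each position there is a tuple with last components $(a,a)$ for every $a\in E$. Take $a=e$, $a=e'$, and $a=\kappa(\varepsilon)$, respectively.

**Markings.** Fix $M$, and consider models on $W\times E'$ with componentwise relations. Let $(w,s,t,e,e')$ have slot $\alpha$. Its *content* is the following truth value:

- true, if $\alpha\in\{0,1,2\}$;
- the value of $\alpha$ at $M,w$, if $\alpha\in\Phi$;
- the value of the statement $e=\alpha$, if $\alpha\in E$.

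For $b\in\{0,L\}$, such a model is *$b$-marked* if $r$ is false throughout row $b$ and equals the content everywhere else. The blank row $b$ will serve as the origin from which positions are recognized.

**Lemma 11.** *For each $b\in\{0,L\}$, there are $\{r\}$-formulas $\mathit{row}_s$ and $\mathit{slot}_\alpha$, independent of $M$, that define row $s$ and slot $\alpha$ in every $b$-marked model. At a world $(w,s,t,e,e')$ of such a model:*

1. *For $\alpha=K_i\psi\in\Phi$, provided $i\ne1$ or $s\ne b$, the formula $\widehat K_i(\mathit{slot}_\alpha\wedge r)$ holds iff $M,w\models\alpha$.*
2. *For $\alpha\in E$, the formula $\widehat K_2(\mathit{slot}_\alpha\wedge r)$ holds iff $e'=\alpha$. If $s\ne b$, then $\widehat K_1(\mathit{slot}_\alpha\wedge r)$ holds iff $e=\alpha$.*

*Proof.* Let $b=0$. Every row contains slot $0$, so by (E2) the formula $\mathit{row}_0:=K_1\neg r$ defines row $0$. Put $\mathit{col}_0:=\bot$ and, for $1\le t\le L$,
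$$\mathit{col}_t:=K_2\neg\mathit{row}_{t-1}\wedge\neg\mathit{col}_{t-1},\qquad \mathit{row}_t:=K_1\neg\mathit{col}_t\wedge\neg\mathit{row}_{t-1}.$$
The columns missing row $t-1$ are $t$ and, if it exists, $t-1$. The rows missing column $t$ are $t-1$ and $t$. By (E2) and induction, the formulas define the corresponding columns and rows.

For $b=L$, define rows and columns using the symmetry $(s,t)\mapsto(L-s,L+1-t)$ of $\Gamma$. In both cases, $\mathit{slot}_\alpha$ is the disjunction of the descriptions of the positions with slot $\alpha$.

For claim 1, a witness of $\widehat K_i(\mathit{slot}_\alpha\wedge r)$ gives a world $w'$ with $w\,\mathcal K_i\,w'$ and $M,w'\models K_i\psi$. Hence $M,w\models K_i\psi$. Conversely, by (E2) and the proviso, the $i$-class of the current tuple contains a tuple with slot $\alpha$ outside row $b$. If $M,w\models\alpha$, pairing this tuple with $w$ gives a witness.

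Claim 2 follows in the same way. The component $e$ is constant on classes of agent 1, the component $e'$ is constant on classes of agent 2, and $e=e'$ at every slot in $E$. ∎

Outside row $b$, these formulas determine the truth values of $\Phi$ in $M$, the slot, and both $e$ and $e'$. They therefore determine $\kappa(\varepsilon)$. So for each datum $d$ there is a $(P\cup\{r\})$-formula $\mathit{data}_d$ with the following property. If the registers in $P$ have their original values, then at any $(w,\varepsilon)$ outside row $b$, it holds iff $d$ is the datum of $(w,\kappa(\varepsilon))$.

### 5.2 Serialization

The blank row cannot read the stored knowledge of agent 1. We therefore update it separately, after moving the origin.

**Theorem 12 (One spare atom suffices).** *Let $(U,e_0)$ write $m\ge1$ registers in total, and let $r$ not occur in $U$. Then $(U,e_0)$ has a serialization of length $8m-4$ with the single spare atom $r$. Its first step is private, its other steps are public, and it writes only $r$ and registers written by $U$.*

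*Proof.* By Theorem 10, choose functions $h_{d,j}$ computing each $g_d$ with a common sequence of indices $i_j$. The program has four phases. Phases 2 and 3 use the formulas of Lemma 11 for $b=0$, and phase 4 uses those for $b=L$.

*Phase 1: store.* Execute the private update with event set $E'$ and the relations above, designating any $\varepsilon_0$ with $\kappa(\varepsilon_0)=e_0$. Its events write only $r$. In row $0$, they assign $\bot$. Elsewhere, an event $(s,t,e,e')$ with slot $\alpha$ assigns:

- $\top$, if $\alpha\in\{0,1,2\}$;
- the formula $\alpha$, if $\alpha\in\Phi$;
- $\top$ or $\bot$ according to whether $e=\alpha$, if $\alpha\in E$.

The resulting model is $0$-marked, and all other registers retain their original values.

*Phase 2: update outside row $0$.* With $\gamma:=\neg\mathit{row}_0$, execute for $j=1,\dots,4m-3$ the public assignments
$$\rho_{i_j}:=(\neg\gamma\wedge\rho_{i_j})\vee\Bigl(\gamma\wedge\bigvee_d\bigl(\mathit{data}_d\wedge h_{d,j}(\rho_1,\dots,\rho_m)\bigr)\Bigr).\tag{$*$}$$
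They change neither $r$ nor the registers in $P$, so the truth sets of $\gamma$ and $\mathit{data}_d$ stay fixed. Afterwards, each $(w,\varepsilon)$ outside row $0$ agrees with the world $(w,\kappa(\varepsilon))$ of $M\otimes U$ on all registers except $r$. Row $0$ is unchanged.

*Phase 3: move the origin.* For subformulas of the formulas $\mathit{post}(e)(\rho_j)$, define a translation $\psi\mapsto\psi^*$. It fixes registers, commutes with Boolean connectives, and satisfies
$$(K_1\psi)^*=K_1\psi^*,\qquad (K_i\psi)^*=\widehat K_i(\mathit{slot}_{K_i\psi}\wedge r)\quad(i\ne1).$$

At every $(w,\varepsilon)$ in row $0$, the formula $\psi^*$ now holds iff $M,w\models\psi$. This follows by induction. The registers other than $r$ still have their original values in row $0$. The class of agent 1 at $(w,\varepsilon)$ stays within row $0$ and projects onto $\mathcal K_1(w)$. For $i\ne1$, apply Lemma 11(1).

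Extend the notation by $\alpha^*=\top$ for $\alpha\in\{0,1,2\}$ and $\alpha^*=\widehat K_2(\mathit{slot}_\alpha\wedge r)$ for $\alpha\in E$. By the preceding paragraph and Lemma 11(2), $\alpha^*$ expresses the content of each world with slot $\alpha$ in row $0$. Consequently, the public assignment
$$r:=\neg\mathit{row}_L\wedge\Bigl((\neg\mathit{row}_0\wedge r)\vee\bigl(\mathit{row}_0\wedge\bigvee_{\alpha\in\Sigma}(\mathit{slot}_\alpha\wedge\alpha^*)\bigr)\Bigr)$$
produces an $L$-marked model.

*Phase 4: update row $0$.* Repeat the assignments $(*)$, using the formulas for $b=L$ and the guard $\gamma:=\mathit{row}_0$. The data can now be read in row $0$, so its registers also receive their final values.

The map $(w,\varepsilon)\mapsto(w,\kappa(\varepsilon))$ from the final model to $M\otimes U$ preserves every register except $r$. By (E1), it sends each class of each agent onto a class of that agent. It is therefore a bounded morphism for the language without $r$, and preserves all formulas of that language. It sends $(w,\varepsilon_0)$ to $(w,e_0)$.

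The length of the program is $1+(4m-3)+1+(4m-3)=8m-4$. ∎

The theorem bounds the number of steps, not the size of the formulas, which may be exponential. We also do not claim that the intermediate models satisfy $\mathit{Byz}_f$.

Together with Theorem 8, it answers our question.

**Corollary 13.** *For every $n\ge2$, the least number of spare atoms sufficient to serialize every update, with private steps allowed, is exactly one. The same holds for serializing every repair.*

### 5.3 Applications

The proof of Theorem 12 treats statuses just like atoms, so it applies to ordinary epistemic models. It also yields a constant bound in the presence of preconditions. This improves the number of fresh atoms in [6] for the following setting.

**Corollary 14.** *Consider multi-agent $\mathsf{S5}$ with at least two agents and without common knowledge. With two spare atoms, every finite pointed $\mathsf{S5}$ action model with preconditions and finitely many non-trivial postconditions is equivalent to a program of width one followed by a public announcement.*

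*Proof.* Take fresh atoms $r$ and $r'$. Remove the preconditions, and let each event $e$ additionally assign its former precondition to $r'$. Call the resulting update $U$. Apart from the value of $r'$, the original product model is the restriction of $M\otimes U$ to the worlds satisfying $r'$.

Serialize $U$ with spare atom $r$, and then announce $r'$. The bounded morphism in the proof of Theorem 12 preserves $r'$, so it restricts to a bounded morphism between the models after the announcement. ∎

## 6 Conclusions and Further Research

Without spare atoms, simultaneous repair is strictly more powerful than sequential repair. Each additional agent that can be changed at once permits new specifications, even when private updates and temporary factual changes are available. One spare atom, together with one private step, reduces every update to width one.

Two questions remain open. The first is how many spare atoms are needed to serialize every public hope update when all steps must be public. Proposition 3 shows that at least one is needed. Storing $n-1$ of the hope update formulas shows that $n-1$ suffice. The second is whether the two spare atoms of Corollary 14 can be reduced to one or none. Our lower bounds concern updates without preconditions and do not settle this.

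## References

1. H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. STOC 2014.
2. S. Burckel, E. Gioan, E. Thomé. Computation with no memory, and rearrangeable multicast networks. *Discrete Mathematics and Theoretical Computer Science* 16(1):121–142, 2014. Numbering as in arXiv:1310.5380.
3. H. van Ditmarsch, W. van der Hoek, B. Kooi. *Dynamic Epistemic Logic*. Springer, 2007. (Background on action models and public announcements.)
4. H. van Ditmarsch, K. Fruzsa, R. Kuznets. A new hope. *Advances in Modal Logic* 14, 2022.
5. H. van Ditmarsch, K. Fruzsa, R. Kuznets, U. Schmid. A logic for repair and state recovery in byzantine fault-tolerant multi-agent systems. IJCAR 2024.
6. H. van Ditmarsch, B. Kooi. Semantic results for ontic and epistemic change. *Logic and the Foundations of Game and Decision Theory (LOFT 7)*, 2008. Numbering as in arXiv:cs/0610093.
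7. M. Gadouleau, S. Riis. Memoryless computation: new results, constructions, and extensions. *Theoretical Computer Science* 562, 2015.
8. J. Y. Halpern. The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. *Artificial Intelligence* 75(2), 1995.
9. M. Herlihy. Wait-free synchronization. *ACM Transactions on Programming Languages and Systems* 13(1), 1991.
10. V. Salo. A characterization of cellular automata generated by idempotents on the full shift. arXiv:1206.0585, 2012.
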